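# Necessary and Sufficient Conditions for Negative Imaginary Stabilization of a Class of Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when state feedback can make a system both negative imaginary (NI) and asymptotically stable. The systems considered have a normal form of relative degree at most two, with internal dynamics $\dot z=Az+q(y)$, where $y$ is the output and $q$ is real analytic. Such a feedback exists if and only if $A$ is nonsingular and Lyapunov stable and the pair $(A,Dq(y))$ is stabilizable for at least one $y$, which need not be the equilibrium value. Under this condition, an explicit static law gives global asymptotic stability, also against output strictly NI uncertainties with bounded static gain. The condition remains necessary for local stability, for positive semidefinite storage functions, and for regular, continuous, time-invariant dynamic controllers of any order. The obstruction is of Borsuk–Ulam type. For relative degree one and nonsingular $A$, passivation succeeds exactly when the same condition holds at $y=0$. On this class, NI design therefore stabilizes strictly more systems than passivation, and strictly fewer than unrestricted smooth feedback.

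**Keywords:** nonlinear negative imaginary systems, state feedback equivalence, stabilization, passivity, equivariant degree.

## 1. INTRODUCTION

Negative imaginary (NI) systems theory began with Lanzon and Petersen (2008) and Petersen and Lanzon (2010) as a framework for the robust control of lightly damped structures. In its nonlinear form (Ghallab et al., 2018; see also Angeli, 2006), a system with input $u$ and output $y$ is NI if it has a storage function satisfying $\dot V\le u^T\dot y$.

Making a plant passive by feedback is a classical route to stabilization (Kokotović and Sussmann, 1989; Saberi et al., 1990; Byrnes et al., 1991). Its NI counterpart was developed to reach outputs of relative degree two. Shi et al. (2021) treat linear systems. Shi et al. (2022a) treat nonlinear systems and obtain stabilization when the internal dynamics are input-to-state stable. The closest work is Shi et al. (2022b), which considers internal dynamics $\dot z=Az+q(y)$ with $\det A\neq0$. It proves that such a system can be made NI with a positive definite storage function exactly when $A$ is Lyapunov stable.

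These results do not say when the NI property and asymptotic stability can be obtained together. If $A$ has imaginary eigenvalues, the internal state may oscillate while the output is constant, and then no energy is exchanged. Recent stability theorems, such as that of Shi and Manchester (2026), exclude such motions by assumption. Theorem 2 of Shi et al. (2022b) permits imaginary eigenvalues, but it needs an additional hypothesis in that case, as Example 1 below shows.

We answer the question for real analytic $q$. Both properties can be obtained if and only if $A$ is nonsingular and Lyapunov stable and $(A,Dq(y))$ is stabilizable for some $y$.

For sufficiency, we use the feedback formula of Shi et al. (2022b) with a different storage function. It offsets the output by an amount that depends on the energy of the undamped modes, and so holds the output where these modes can be damped. Moving to where the linearization is controllable is the idea behind Coron's (1994) extension of the method of Jurdjevic and Quinn (1978). Here it has to be done without violating the NI inequality.

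Necessity is the main part of the paper. If the condition on $Dq$ fails, some mode is uncontrollable at each output value. That mode changes with $y$, however, so a controller might try to damp different modes at different output values. Unrestricted feedback can indeed stabilize some of these plants. We show by a topological argument that NI feedback cannot.

We also find the exact condition for stabilization by passivation when $A$ is nonsingular. The comparison shows that NI design has an advantage even at relative degree one.

Section 2 collects definitions and known facts. Section 3 proves an existence result for periodic motions. Section 4 contains the main theorem and the comparison with passivation. Section 5 treats uncertain systems, Section 6 gives examples, and Section 7 concludes the paper.

Notation: $j$ is the imaginary unit. $A^T$ and $A^*$ denote the transpose and the conjugate transpose. $Dq$ is the Jacobian matrix of $q$, and gradients are column vectors. $\|\cdot\|$ is the Euclidean norm. $\mathbb P(L)$ is the projective space of a complex vector space $L$, and $[\eta]$ is the line through $\eta\neq0$. The degree of a nonvanishing map $G$ on a sphere is the Brouwer degree of $G/\|G\|$.

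## 2. PRELIMINARIES

Consider a system $\dot x=f(x,u)$, $y=h(x)$ with $u,y\in\mathbb R^p$. Here $f$ is continuous, $h$ is of class $C^1$, and both vanish at the origin. A *storage function* is a $C^1$ function $V\ge0$ with $V(0)=0$. If solutions are not unique, stability statements refer to all solutions.

**Definition 1** (see Shi et al., 2022b). The system is *nonlinear NI* if there is a storage function such that
$$\dot V\le u^T\dot y$$
along all solutions with continuous inputs. It is *nonlinear output strictly NI (OSNI)* if $\dot V\le u^T\dot y-\epsilon\|\dot y\|^2$ for some $\epsilon>0$. It is *passive* if $\dot V\le u^Ty$.

**Definition 2.** A square matrix $A$ is *Lyapunov stable* if $e^{At}$ is bounded for $t\ge0$.

Let $A\in\mathbb R^{m\times m}$ be nonsingular and Lyapunov stable. In suitable coordinates,
$$A=\operatorname{diag}(A_0,A_1),\qquad A_0+A_0^T=0,\qquad A_1+A_1^T<0.\tag{1}$$
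For $\omega>0$, let
$$L_\omega=\{\eta\in\mathbb C^m:\eta^*A=j\omega\eta^*\}.$$
By the Hautus test, a real pair $(A,B)$ is stabilizable if and only if $B^T$ is injective on every $L_\omega$. A function $a(t)=(e^{A_0t}a_0,0)$ is a finite sum of terms $\operatorname{Re}(e^{j\omega t}\eta_\omega)$ with $\eta_\omega\in L_\omega$. Hence it has zero mean, and
$$(A,B)\text{ stabilizable and }B^Ta(t)\equiv0\ \Longrightarrow\ a\equiv0.\tag{2}$$

We use the following three known results.

**(F1)** Let the origin be a locally asymptotically stable equilibrium of a continuous vector field $F$. Then $F$ has a smooth strict Lyapunov function (Kurzweil, 1956). Consequently, no nonzero solution stays in a sufficiently small ball for all $t\le0$. Also, $-F$ has degree one on all small spheres about the origin (Krasnosel'skii and Zabreiko, 1984, Theorem 52.1, applied to the negative gradient of the Lyapunov function).

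**(F2)** Let the circle group act orthogonally on a Euclidean space, with a fixed subspace of dimension at least two. A continuous equivariant self-map of the unit sphere has the same degree as its restriction to the fixed sphere (see Ize et al., 1989; Bartsch and Mawhin, 1991).

**(F3)** Let $\mathbb B\subset\mathbb C^n$ be an open ball. Let $\kappa\not\equiv0$ be holomorphic near its closure, with values in a finite-dimensional complex space $L$. Then there are a complex manifold $\hat{\mathbb B}$ and a proper holomorphic map $\pi:\hat{\mathbb B}\to\mathbb B$ with the following properties. The map $\pi$ is an isomorphism over $\{\kappa\ne0\}$, the preimage of this set is dense, and $[\kappa\circ\pi]$ extends to a holomorphic map $\hat\kappa:\hat{\mathbb B}\to\mathbb P(L)$. This follows by principalizing the ideal generated by the components of $\kappa$ (Hironaka, 1964; Bierstone and Milman, 1997).

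## 3. PERIODIC MOTIONS WITH CONSTANT STORAGE

We begin with a lemma of Borsuk–Ulam type. Let $R=R_0\oplus R_1\oplus\dots\oplus R_N$, where $R_0=\mathbb R^n$ and $R_l=\mathbb C^n$ for $l\ge1$. Let $e^{j\varphi}$ act on $R_l$ as multiplication by $e^{jl\varphi}$, and let $S$ be the unit sphere of $R$.

**Lemma 1.** Let $L\neq\{0\}$ be a complex subspace of $R_1$, and let $\mathbb B\subset\mathbb C^n$ be an open ball. Let $M(\zeta):L\to\mathbb C^p$ be complex linear maps that depend holomorphically on $\zeta$ near the closure of $\mathbb B$, none of them injective. Suppose $G:S\to R\setminus\{0\}$ is continuous, equivariant and of nonzero degree, and $Y:S\to\mathbb B$ is continuous and invariant. Then there is $a\in S$ such that
$$G(a)\in L,\qquad M(Y(a))\,G(a)=0.$$

**Proof.** Let $d=\dim_{\mathbb C}L$, and write $G=(G_L,G_\perp)$ according to $R=L\oplus L^\perp$. If the conclusion fails, then
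$$\|G_\perp\|+\|M(Y)G_L\|>0\quad\text{on }S.\tag{3}$$
Both (3) and the degree persist under small uniform perturbations. By smoothing and then averaging over the circle, we may assume that $G$ and $Y$ are smooth.

We next make zero a regular value of $G_\perp$. Consider maps $Q=(Q_0,\dots,Q_N):L\to L^\perp$, where $Q_0\in R_0$ is constant and, for $l\ge1$, $Q_l$ is a homogeneous complex polynomial of degree $l$ with values in $R_l\cap L^\perp$. These maps are equivariant and form a finite-dimensional space. For each $\eta\ne0$, the evaluation $Q\mapsto Q(\eta)$ is onto $L^\perp$.

By parametric transversality, there is an arbitrarily small $Q$ for which zero is a regular value of $G_\perp-Q\circ G_L$ on the open set $\{G_L\ne0\}$. Replace $G_\perp$ by this map. All its zeros lie in that open set, since $G$ still does not vanish.

Now $Z=G_\perp^{-1}(0)$ is a closed, oriented, invariant manifold of dimension $2d-1$. The map $G_L/\|G_L\|$ sends $Z$ to the unit sphere of $L$. It has degree $\pm\deg G$, because its regular values are regular values of $G/\|G\|$ with the same preimages and, up to a common factor, the same signs.

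This map is equivariant, and the circle acts freely on its target. Hence the circle acts freely on $Z$, and each orbit is mapped diffeomorphically onto an orbit. The quotient $\bar Z$ is thus a closed oriented manifold of dimension $2d-2$, and the induced map
$$\ell=[G_L]:\bar Z\to\mathbb P(L)$$
has nonzero degree. The map $Y$ also descends to $\bar Z$. If $d=1$, then $M\equiv0$, and the fact that $Z$ is nonempty already contradicts (3). Assume from now on that $d\ge2$.

The largest rank attained by $M$ is less than $d$. Cramer's rule, applied to a minor of that size which is not identically zero, gives a holomorphic $L$-valued map $\kappa\not\equiv0$ with $M\kappa\equiv0$. Take $\pi$ and $\hat\kappa$ from (F3). By density, $M(\pi(\hat\zeta))$ annihilates the line $\hat\kappa(\hat\zeta)$ for every $\hat\zeta\in\hat{\mathbb B}$.

Choose $\zeta_*\in\mathbb B$ with $\kappa(\zeta_*)\neq0$. For $0\le t\le1$, define
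$$\Phi=(\pi,\hat\kappa):\hat{\mathbb B}\to\mathbb B\times\mathbb P(L),$$
$$\Psi_t=\big((1-t)Y+t\zeta_*,\ \ell\big):\bar Z\to\mathbb B\times\mathbb P(L).$$
The two domains are oriented and have complementary dimensions. Since $\Phi$ is proper and $\bar Z$ is compact, the oriented intersection number of $\Psi_t$ with $\Phi$ is defined and independent of $t$.

Near the fibre $\{\zeta_*\}\times\mathbb P(L)$, the map $\Phi$ parametrizes the graph of $[\kappa]$. This graph meets the fibre once, transversally. The intersection number at $t=1$ is therefore $\pm\deg\ell\ne0$. Hence the images of $\Psi_0$ and $\Phi$ meet. This gives a point of $Z$ at which $M(Y)G_L=0$, contradicting (3). ∎

We apply Lemma 1 to systems of the following kind.

**Assumption 1.** Near the origin of $\mathbb R^n$, $X$ is a continuous vector field with $X(0)=0$, and $U$ is a storage function with $\nabla U^TX\le0$. Moreover, some closed ball about the origin contains no nonzero solution of $\dot\chi=X(\chi)$, defined for all $t\le0$, along which $\nabla U\equiv0$.

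The next lemma is a version of the semidefinite Lyapunov theorem (see Iggidr et al., 1996). We include a proof because solutions need not be unique.

**Lemma 2.** Under Assumption 1, the origin is stable for $X$ and locally asymptotically stable for $F=X-\nabla U$.

**Proof.** The function $U$ is nonincreasing along both fields. Suppose the origin is unstable for one of them. Then, for some small $r>0$, there are solutions $\chi_i$ on $[-t_i,0]$ with
$$\chi_i(-t_i)\to0,\qquad\|\chi_i(t)\|\le r,\qquad\|\chi_i(0)\|=r.$$
Extend each $\chi_i$ by a constant for $t<-t_i$. The resulting error in the differential equation tends to zero, since the field vanishes at the origin. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution $\chi$ on $(-\infty,0]$ with $\|\chi(0)\|=r$ and $U(\chi)\equiv0$. Since $U\ge0$, we have $\nabla U(\chi)\equiv0$. This contradicts Assumption 1.

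Now take a solution of $\dot\chi=F(\chi)$ that stays near the origin. Each of its limit points lies on a solution defined on $\mathbb R$, obtained as a limit of time translates, along which $U$ is constant. Since $\nabla U^TF\le-\|\nabla U\|^2$, we have $\nabla U\equiv0$ on that solution. By Assumption 1, the limit point is the origin. ∎

**Lemma 3.** Suppose Assumption 1 holds with $n\ge2$. Let $\omega>0$, and let $L\ne\{0\}$ be a complex subspace of $\mathbb C^n$ such that
$$\eta^*X(\chi)=j\omega\,\eta^*\chi\quad\text{for all }\eta\in L\text{ and all small }\chi.\tag{4}$$
Let $M(\zeta):L\to\mathbb C^p$ be linear, holomorphic in $\zeta$ near $0\in\mathbb C^n$, and never injective.

Then, for every small $r>0$, the equation $\dot\chi=X(\chi)$ has a $2\pi/\omega$-periodic solution with $\max_t\|\chi(t)\|=r$, along which $U$ is constant and
$$\nabla U(\chi(t))=\operatorname{Re}(e^{j\omega t}\eta),\qquad\eta\in L,\qquad M(\bar\chi)\eta=0.\tag{5}$$
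Here $\bar\chi$ is the mean of $\chi$.

**Proof.** Let $F=X-\nabla U$. We first find a periodic solution of the forced equation
$$\dot\chi=F(\chi)+\lambda(t),\qquad\lambda(t)=\operatorname{Re}(e^{j\omega t}\eta),\tag{6}$$
with $\eta\in L$ and $M(\bar\chi)\eta=0$. The use of the time-shift symmetry to compute a degree follows Bartsch and Mawhin (1991).

Identify $R$ with the space of trigonometric polynomials
$$\chi(t)=a_0+\sum_{l=1}^N\operatorname{Re}(e^{jl\omega t}a_l).$$
The circle then acts by time shifts. Let $\Pi_N$ be the $L^2$-orthogonal projection onto $R$. On $S_r=\{\chi\in R:\max_t\|\chi(t)\|=r\}$, define
$$G_N(\chi)=\dot\chi-\Pi_NF(\chi).$$
This map is continuous and equivariant, and radial projection identifies $S_r$ equivariantly with $S$. On constant functions $G_N=-F$, which has degree one by Lemma 2 and (F1).

If $G_N$ has no zero, it has degree one by (F2), and Lemma 1 applies with $Y(\chi)=\bar\chi$. If it has a zero, we use that zero with $\eta_N=0$. In both cases we obtain $\chi_N\in S_r$ and $\eta_N\in L$ with
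$$\dot\chi_N=\Pi_NF(\chi_N)+\operatorname{Re}(e^{j\omega t}\eta_N),\qquad M(\bar\chi_N)\eta_N=0.$$

Taking the first harmonic of this equation shows that $\eta_N$ is bounded. Hence $\dot\chi_N$ is bounded in $L^2$. Along a subsequence, $\eta_N\to\eta$ and $\chi_N\to\chi$ uniformly, so $\Pi_NF(\chi_N)\to F(\chi)$ in $L^2$. Passing to the limit in the integrated equation gives a periodic solution of (6) with maximum norm $r$ and $M(\bar\chi)\eta=0$.

It remains to show that the forcing cancels the added gradient term. By (4), $\lambda^TX(\chi)+\dot\lambda^T\chi=0$. Therefore
$$\frac{d}{dt}\big(U(\chi)-\lambda^T\chi\big)=\nabla U^TX-\|\nabla U-\lambda\|^2.$$
The left side has zero mean, and both terms on the right are nonpositive. Thus $\nabla U(\chi)\equiv\lambda$ and $\nabla U^TX\equiv0$ along $\chi$. Equation (6) reduces to $\dot\chi=X(\chi)$, and $U(\chi)$ is constant. ∎

## 4. STATE FEEDBACK EQUIVALENCE TO AN ASYMPTOTICALLY STABLE NI SYSTEM

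We consider the normal form of Shi et al. (2022b):
$$\dot z=Az+q(y),\qquad\dot\xi_1=u_1,\qquad\dot\xi_2=\xi_3,\qquad\dot\xi_3=u_2,\qquad y=\begin{bmatrix}\xi_1\\\xi_2\end{bmatrix}.\tag{7}$$
Here $z\in\mathbb R^m$, $\xi_1\in\mathbb R^{p_1}$, $\xi_2,\xi_3\in\mathbb R^{p_2}$ and $p=p_1+p_2$. Either $p_1$ or $p_2$ may be zero. The map $q:\mathbb R^p\to\mathbb R^m$ is real analytic, with $q(0)=0$. We write $x=(z,\xi_1,\xi_2,\xi_3)$.

**Definition 3.** An *admissible feedback* has the form
$$\dot x_c=g(x,x_c,u),\qquad u=k(x,x_c)+\beta(x,x_c)v,\tag{8}$$
where $v\in\mathbb R^p$ is the new input. The map $g$ is locally Lipschitz, $k$ and $\beta$ are continuous, and $g$ and $k$ vanish at the origin. The feedback is regular; that is, $\beta$ is nonsingular. The state $x_c$ may have any finite dimension, including zero.

The system (7) is *NI stabilizable* if, for some admissible feedback defined near the origin, the closed loop is nonlinear NI from $v$ to $y$ near the origin and is locally asymptotically stable for $v=0$. It is *stabilizable by passivation* if the same holds with "passive" in place of "nonlinear NI".

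**Theorem 1.** For the system (7), the following statements are equivalent.

(i) The system is NI stabilizable.

(ii) There is a real analytic static feedback $u=k(x)+v$ under which the system is nonlinear OSNI, with a positive definite and radially unbounded storage function, and is globally asymptotically stable for $v=0$.

(iii) The matrix $A$ is nonsingular and Lyapunov stable, and $(A,Dq(y))$ is stabilizable for at least one $y\in\mathbb R^p$.

**Proof.** Clearly (ii) implies (i). When $A$ is nonsingular and Lyapunov stable, let the columns of $E_\omega$ be a basis of $L_\omega$, and define
$$\Delta(y)=\prod_{\omega>0:\,L_\omega\ne\{0\}}\det\big(E_\omega^*Dq(y)Dq(y)^TE_\omega\big).\tag{9}$$
This function is real analytic. It is nonzero exactly where $(A,Dq(y))$ is stabilizable.

**Sufficiency.** Suppose (iii) holds. Since $\Delta\not\equiv0$, there is a unit vector $b$ at which the lowest-order nonzero homogeneous term of its Taylor series does not vanish. Hence there are $\theta\in(0,1)$ and $\delta_0>0$ such that
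$$\Delta(y)\ne0\quad\text{whenever }\|y-\rho b\|\le\theta\rho\text{ and }0<\rho\le\delta_0.\tag{10}$$
Fix any $\gamma>0$; it will be the uncertainty bound in Section 5. Choose
$$K\ge\gamma\max\{8,\,1+1/\theta\},\qquad0<\delta\le\min\{\delta_0,\,K^{-1/2}\}.\tag{11}$$

Use the coordinates (1), and set
$$\alpha=\begin{bmatrix}\alpha_0\\\alpha_1\end{bmatrix}=z+A^{-1}q(y),\qquad s=\tfrac12\|\alpha_0\|^2,\qquad\rho(s)=\frac{\delta s}{1+s},\qquad\tilde y=y-\rho(s)b.$$
The function
$$V=\tfrac12\|\alpha\|^2+\tfrac K2\|\tilde y\|^2+\tfrac12\|\xi_3\|^2\tag{12}$$
is real analytic, positive definite and radially unbounded. In the variables $(z,y,\xi_3)$, its partial gradients are
$$\nabla_zV=\begin{bmatrix}\mu\alpha_0\\\alpha_1\end{bmatrix},\qquad\nabla_yV=K\tilde y+Dq(y)^TA^{-T}\nabla_zV,$$
where $\mu=1-K\rho'(s)\,b^T\tilde y$. Apply the feedback
$$u=v-\nabla_yV-\begin{bmatrix}0\\\xi_3\end{bmatrix}.\tag{13}$$
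Since $\dot z=A\alpha$ and $A_0$ is skew-symmetric, we obtain
$$\dot V=\alpha_1^TA_1\alpha_1+v^T\dot y-\|\dot y\|^2.\tag{14}$$
Thus the closed loop is nonlinear OSNI. We claim that it also has the following property.

(P) *If a solution has $\alpha_1\equiv0$, constant $y$, and constant $v$ with $\|v\|\le\gamma\|y\|$, then $x\equiv0$.*

Along such a solution, $\xi_3=0$, $u=0$ and $\dot\alpha_0=A_0\alpha_0$. Hence $s$, $\tilde y$ and $\mu$ are constant, and (13) gives
$$v=K\tilde y+\mu\,Dq(y)^Ta(t),\qquad a(t)=A^{-T}\alpha(t).$$
The function $a$ has the form considered in (2), so it has zero mean. It follows that
$$v=K\tilde y,\qquad\mu\,Dq(y)^Ta(t)\equiv0.$$
The first equation gives $K\|\tilde y\|\le\gamma(\|\tilde y\|+\rho(s))$. By (11), $\|\tilde y\|\le\theta\rho(s)$, and therefore $\mu\ge1-K\delta^2\theta>0$.

If $s>0$, then $(A,Dq(y))$ is stabilizable by (10), and (2) gives $\alpha\equiv0$. This is a contradiction, so $s=0$. Then $\tilde y=0$, $y=0$ and $z=0$, which proves (P).

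For $v=0$, (14), (P) and LaSalle's invariance principle give global asymptotic stability. Hence (ii) holds.

**Necessity.** Suppose (i) holds, with feedback (8) and storage function $V$. Because $\beta$ is nonsingular, every continuous signal $u$ is produced by some continuous input $v$. In particular, when $\xi_3=0$, the input $v_0=-\beta^{-1}k$ produces $u=0$ and holds the output constant. The variable $\chi=(z,y,x_c)$ then obeys
$$\dot z=Az+q(y),\qquad\dot y=0,\qquad\dot x_c=g(x,x_c,0).\tag{15}$$
Write this as $\dot\chi=X(\chi)$, and let $U$ be the restriction of $V$ to $\xi_3=0$. The NI inequality gives $\nabla U^TX\le0$.

*Step 1: a test for a solution of (15) to be unforced.* Let $\chi$ be a solution of (15) on $[0,\tau]$, near the origin, along which $U$ is constant. Let $\psi=(\psi_1,\psi_2)$ be smooth with compact support in $(0,\tau)$. From the same initial state, apply $u=\varepsilon(\psi_1,\dot\psi_2)$. Then $\dot y=\varepsilon\psi$ and $\xi_3(\tau)=0$.

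By Gronwall's inequality, the perturbed solution satisfies $\chi_\varepsilon-\chi=O(\varepsilon)$ uniformly. The corresponding input $v_\varepsilon$ converges uniformly to $v_0(\chi(\cdot))$. Integrating the NI inequality and using $U(\chi(0))=U(\chi(\tau))$, we get
$$U(\chi_\varepsilon(\tau))-U(\chi(\tau))\le\varepsilon\int_0^\tau v_0(\chi(t))^T\psi(t)\,dt+o(\varepsilon).\tag{16}$$
Suppose the left side is $o(\varepsilon)$ for every $\psi$. Since $\varepsilon$ can have either sign, the integral vanishes for every $\psi$. Thus $v_0(\chi(t))\equiv0$, and $\chi$ is a solution of the closed loop with $v=0$.

*Step 2: the conditions on $A$.* The test applies to every solution of (15) along which $\nabla U\equiv0$. The unforced closed loop is asymptotically stable, so (F1) shows that Assumption 1 holds. By Lemma 2, the origin is stable for (15). Taking $y=0$ shows that $A$ is Lyapunov stable.

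Suppose $c^TA=0$ for a real vector $c\neq0$. Along (15), $c^Tz$ changes at the constant rate $c^Tq(y)$. Stability forces $c^Tq(y)=0$ for all small $y$. Then $c^Tz$ is conserved near the origin under every feedback, which contradicts asymptotic stability. Hence $A$ is nonsingular.

*Step 3: the condition on $Dq$.* Suppose $\Delta\equiv0$. By analyticity, one factor in (9) vanishes identically. For that frequency $\omega$, the map $Dq(y)^T$ fails to be injective on $L_\omega$ for every real $y$. By the identity theorem applied to its minors, the same is true for all complex $y$ near zero.

Change to the coordinates $\chi=(\alpha,y,x_c)$, where $\alpha=z+A^{-1}q(y)$. Assumption 1 is unaffected, and the first equation of (15) becomes $\dot\alpha=A\alpha$. Thus (4) holds with $L=L_\omega\times\{0\}\times\{0\}$. Apply Lemma 3, taking $M$ to be the restriction of $Dq(y)^T$ to $L_\omega$.

We obtain arbitrarily small nonzero periodic solutions of (15). Each has constant $U$ and a constant output $y_0$, and satisfies
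$$\nabla U(\chi(t))=(\lambda(t),0,0),\qquad\lambda(t)=\operatorname{Re}(e^{j\omega t}\eta),$$
with $\eta\in L_\omega$ and $\eta^*Dq(y_0)=0$. In particular, $\dot\lambda=-A^T\lambda$ and $\lambda^TA^{-1}Dq(y_0)=0$.

Perturb such a solution as in Step 1. Then $\dot\alpha_\varepsilon=A\alpha_\varepsilon+\varepsilon A^{-1}Dq(y_\varepsilon)\psi$, so
$$\frac d{dt}\,\lambda^T(\alpha_\varepsilon-\alpha)=\varepsilon\,\lambda^TA^{-1}\big(Dq(y_\varepsilon)-Dq(y_0)\big)\psi=O(\varepsilon^2).$$
The left side of (16) is therefore
$$\lambda(\tau)^T\big(\alpha_\varepsilon(\tau)-\alpha(\tau)\big)+o(\varepsilon)=o(\varepsilon).$$
By Step 1, these periodic solutions solve the unforced closed loop. This contradicts asymptotic stability. Hence $\Delta\not\equiv0$, and (iii) holds. ∎

**Remark 1.** Condition (iii) limits the multiplicity of each imaginary eigenvalue of $A$ to $p$, whatever the nonlinearity. For $p=1$ and nonsingular, Lyapunov stable $A$, it says that each imaginary eigenvalue is simple and its left eigenvector satisfies $\eta^*q\not\equiv0$.

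**Remark 2.** Theorem 1 also covers two-stage designs. Suppose an admissible feedback makes (7) NI with storage function $V$. Connect an NI controller with locally Lipschitz dynamics, input $y$, output $w$ and storage function $V_c$, by setting $v=w+v'$. If $V+V_c-w^Ty\ge0$ near the origin, this function is an NI storage function from $v'$ to $y$. The combined feedback is admissible, so it can be asymptotically stabilizing only if (iii) holds.

**Remark 3.** The implication from (iii) to (ii) fails if $q$ is only $C^\infty$. Take $\dot z=jz+q(y)$ and $\dot y=u$, with $z\in\mathbb C$ and $q'(y)=e^{-1/y^2}\sin(1/y)$. Then (iii) holds. Suppose (ii) holds as well.

The storage function is nonincreasing under rotations of $\alpha$, so $V=H(|\alpha|,y)$. The NI inequality forces $k=-\partial V/\partial y$, with the derivative taken at fixed $z$. This equals $-H_y$ wherever $q'(y)=0$ or $\alpha=0$. By asymptotic stability, $H_y\ne0$ at all such points other than the origin. Hence $H_y(1,0)\ne0$, and $yH_y(0,y)>0$ for $y\neq0$. Choose a small zero $y_0$ of $q'$ whose sign is opposite to that of $H_y(1,0)$. Then $H_y(\cdot,y_0)$ changes sign on $[0,1]$, which is a contradiction.

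We now compare Theorem 1 with passivation. The sufficiency part below is the classical construction (Kokotović and Sussmann, 1989; Byrnes et al., 1991).

**Theorem 2.** Suppose $p_2=0$ and $\det A\ne0$. The system (7) is stabilizable by passivation if and only if $A$ is Lyapunov stable and $(A,Dq(0))$ is stabilizable.

**Proof. Sufficiency.** Use the coordinates (1). Write $q(y)=B(y)y$, where $B(y)=\int_0^1Dq(ty)\,dt$. With $V=\frac12\|z\|^2+\frac12\|y\|^2$ and $u=v-B(y)^Tz-y$, we have
$$\dot V=z^TAz+v^Ty-\|y\|^2.$$
For $v=0$, a solution with $\dot V\equiv0$ has $y\equiv0$, $z(t)=(e^{A_0t}a_0,0)$ and $Dq(0)^Tz\equiv0$. It is zero by (2), and LaSalle's principle applies.

**Necessity.** Let $\chi=(z,x_c)$, let $X$ describe the motion with $y=0$ and $u=0$, and let $U=V|_{y=0}$. Passivity gives $\nabla U^TX\le0$. The perturbation $u=\varepsilon\dot\psi$ produces $y=\varepsilon\psi$, and integrating the passivity inequality again gives (16). As before, Assumption 1 holds and $A$ is Lyapunov stable.

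Suppose $Dq(0)^T$ is not injective on some $L_\omega$. Apply Lemma 3 with $L=L_\omega\times\{0\}$ and this constant map as $M$. It gives arbitrarily small nonzero periodic solutions with constant $U$ and
$$\nabla U=(\lambda(t),0),\qquad\dot\lambda=-A^T\lambda,\qquad\lambda^TDq(0)=0.$$
Along the perturbed solutions,
$$\frac d{dt}\,\lambda^T(z_\varepsilon-z)=\lambda^Tq(\varepsilon\psi)=O(\varepsilon^2).$$
By (16), the periodic solutions are unforced. This contradicts asymptotic stability. ∎

The difference between the two theorems comes from the supply rates. The supply $v^T\dot y$ vanishes at every constant output, whereas $v^Ty$ vanishes for all inputs only at $y=0$.

## 5. STABILIZATION AGAINST NONLINEAR OSNI UNCERTAINTY

Suppose the input of (7) is $u+w$, where $w$ is the unmeasured output of an uncertainty
$$\dot x_\sigma=f_\sigma(x_\sigma,y),\qquad w=h_\sigma(x_\sigma).\tag{17}$$
Here $f_\sigma$ is locally Lipschitz, $h_\sigma$ is of class $C^1$, and both vanish at the origin.

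**Definition 4.** The system (17) is an *OSNI uncertainty with static gain at most $\gamma$* if it is nonlinear OSNI with a positive definite, radially unbounded storage function $V_\sigma$, and the following conditions hold.

(a) $\|h_\sigma(x_\sigma)\|^2\le2\gamma V_\sigma(x_\sigma)$ for all $x_\sigma$.

(b) Every bounded solution on $\mathbb R$ with constant $y$ and constant $w$ satisfies $\|w\|\le\gamma\|y\|$, and is zero if $y=0$.

For instance, the class contains $\dot x_\sigma=-\nabla V_\sigma(x_\sigma)+y$, $w=x_\sigma$, for every $C^2$ storage function with $\nabla^2V_\sigma\ge\gamma^{-1}I$.

**Theorem 3.** Suppose condition (iii) of Theorem 1 holds, and let $\gamma>0$. The feedback (13), with $v=0$ and parameters satisfying (11), makes the interconnection of (7) and (17) globally asymptotically stable for every OSNI uncertainty with static gain at most $\gamma$.

**Proof.** The plant evolves as the closed loop of Theorem 1 with $v$ replaced by $w$. We use the standard NI Lyapunov function
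$$W=V+V_\sigma-w^Ty.$$
By (a), $|w^Ty|\le\frac12V_\sigma+\gamma\|y\|^2$. Since $\rho(s)^2\le\delta^2s/4$, (11) gives
$$\gamma\|y\|^2\le2\gamma\|\tilde y\|^2+2\gamma\rho(s)^2\le\tfrac K4\|\tilde y\|^2+\tfrac12s\le\tfrac12V.$$
Hence $W\ge\frac12(V+V_\sigma)$, so $W$ is positive definite and radially unbounded.

By (14) and the OSNI inequality for (17),
$$\dot W\le\alpha_1^TA_1\alpha_1-\|\dot y\|^2-\epsilon_\sigma\|\dot w\|^2$$
for some $\epsilon_\sigma>0$. On a bounded solution defined on $\mathbb R$ with $\dot W\equiv0$, we have $\alpha_1\equiv0$, and $y$ and $w$ are constant. Condition (b) and property (P) give $x\equiv0$. Condition (b) then gives $x_\sigma\equiv0$. LaSalle's principle completes the proof. ∎

## 6. EXAMPLES

We identify $\mathbb R^2$ with $\mathbb C$. In both examples, $u$ and $y$ are real scalars.

**Example 1 (NI stabilizable, but not stabilizable by passivation).** Consider
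$$\dot z=jz+y^2,\qquad\dot y=u.\tag{18}$$
Since $Dq(0)=0$, Theorem 2 rules out stabilization by passivation. The pair $(A,Dq(y))$ is controllable for every $y\ne0$, so Theorem 1 applies.

For the nominal system, the simpler offset $\rho(s)=s$ suffices. Let $\alpha=z-jy^2$, $s=\frac12|\alpha|^2$ and $V=s+\frac12(y-s)^2$. Then (13) is the polynomial law
$$u=v-(y-s)+2y(1-y+s)\operatorname{Im}\alpha,$$
and $\dot V=v\dot y-\dot y^2$. Suppose $v=0$ and $y$ is constant. Taking the mean of the equation $u=0$ gives $y=s$. What remains is $s\operatorname{Im}\alpha\equiv0$, which forces $s=0$. Thus the origin is globally asymptotically stable.

The offset is essential. Shi et al. (2022b) use storage functions $V_1(\alpha)+V_2(y)$, with $V_1$ and $V_2$ positive definite. For (18), every resulting feedback vanishes on $y=0$. Hence $z=e^{jt}z_0$, $y=0$, $x_\sigma=0$ is a closed-loop solution for every $z_0$. Yet the hypotheses of their Theorem 2 hold for $V_1=|\alpha|^2$, $V_2=y^2$ and the uncertainty $\dot x_\sigma=-x_\sigma+y$, $w=x_\sigma$. That theorem therefore needs an additional hypothesis when $A$ has imaginary eigenvalues. Their feedback equivalence theorem is unaffected.

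**Example 2 (smoothly stabilizable, but not NI stabilizable).** Consider
$$\dot z_1=jz_1+y,\qquad\dot z_2=jz_2+y^2,\qquad\dot y=u.\tag{19}$$
The matrix $A$ is nonsingular and Lyapunov stable, so (19) can be made OSNI with a positive definite storage function (Shi et al., 2022b, Theorem 1). However, the eigenvalue $j$ is double and $p=1$. By Theorem 1 above, (19) is not NI stabilizable.

A polynomial feedback nevertheless stabilizes (19) locally. Define
$$\phi(z_2)=\operatorname{Re}(z_2^2-z_2^3),\qquad\Gamma(z_2)=\frac1{2j}\Big(z_2^2-\tfrac13\bar z_2^2-\tfrac12z_2^3+\tfrac14\bar z_2^3\Big),$$
where the bar now denotes complex conjugation. Writing $D\Gamma[\cdot]$ for the real differential, we have $D\Gamma[jz_2]=j\Gamma+\phi$. Put $\tilde z_1=z_1-\Gamma(z_2)$ and $\hat y=y-\phi(z_2)$, and apply
$$u=D\phi[jz_2+y^2]-\hat y-\operatorname{Re}\tilde z_1.$$
Then
$$\dot{\tilde z}_1=j\tilde z_1+\hat y-D\Gamma[y^2],\qquad\dot{\hat y}=-\hat y-\operatorname{Re}\tilde z_1.$$
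The linear part of these equations has characteristic polynomial $\nu^3+\nu^2+2\nu+1$, which is Hurwitz.

Since $D\Gamma[\phi^2]=O(|z_2|^5)$, a centre manifold satisfies $(\tilde z_1,\hat y)=O(|z_2|^5)$ (Khalil, 2002, Section 8.1). The reduced equation is
$$\dot z_2=jz_2+\phi(z_2)^2+O(|z_2|^7).$$
The polynomial $\phi^2$ begins at degree four. Its only resonant term of degree at most five is $-\frac12z_2^3\bar z_2^2$. A near-identity polynomial change of variables therefore gives
$$\dot z_2=jz_2-\tfrac12|z_2|^4z_2+O(|z_2|^6).$$
This equation is locally asymptotically stable. By the reduction principle, so is the closed loop.

Thus (19) can be made NI, and it can be made asymptotically stable, but no admissible feedback achieves both.

## 7. CONCLUSION

A system in the normal form (7) with real analytic $q$ can be made NI and asymptotically stable exactly when $A$ is nonsingular and Lyapunov stable and $(A,Dq(y))$ is stabilizable somewhere. Whenever an admissible dynamic controller achieves this locally, an explicit static law achieves it globally and tolerates OSNI uncertainty up to any prescribed static gain. For relative degree one and nonsingular $A$, the NI stabilizable systems lie strictly between those stabilizable by passivation and those locally stabilizable by smooth feedback. Switched, time-varying and nonregular controllers are not covered by the necessity proof.
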